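# GNP: a Gaussian-private Neyman–Pearson lemma for contact tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

A contact tracing app releases one private risk score per user, and the threshold applied to that score moves with prevalence and test capacity. Without privacy, the likelihood ratio is the best score at all thresholds. We ask whether such a score exists under differential privacy, and find that the answer depends on how privacy is accounted. Under Gaussian differential privacy (GDP) it exists up to an absolute constant $K$: for any two distributions on a finite data space, one $K\mu$-GDP score has an ROC curve at least as high as that of every $\mu$-GDP mechanism. The comparison has no error term and assumes no independence between contacts. Under $(\varepsilon,\delta)$ accounting the statement fails for every $\delta>0$, however much the budget is enlarged. We also show that adding Gaussian noise to a function of bounded sensitivity, as in current practice, is optimal for any one threshold but cannot in general serve all of them.

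## 1 Introduction

Contact tracing slows an epidemic by directing a limited supply of tests to likely carriers. In decentralized tracing, a user's risk score is computed from the scores of their contacts, so it can leak a contact's health status (Romijnders et al., 2024a).

Romijnders et al. (2024b) arrange the defenses in three levels, with noise added per message, per day, or once to the final prediction. Their method, DNA, works at level 3: it learns a function of bounded sensitivity and adds Gaussian noise. Predictions are evaluated by the area under the ROC curve (AUC), and the 8% of users with the highest scores are tested. The threshold is therefore unknown when the score is released. This raises a question:

> Is there one private score that is as good, at every threshold, as the best private method designed for that threshold alone?

Releasing a separate Gaussian-private decision for each of $k$ thresholds multiplies the budget by $\sqrt{k}$, and an ROC curve has infinitely many thresholds. We give three answers.

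- Under Gaussian differential privacy, a constant factor in the budget pays for the whole curve (Theorem 1). The main tool merges any number of private tests into one private number (Theorem 2).
- Under $(\varepsilon,\delta)$-DP, no larger budget suffices (Theorem 3). At the parameters of DNA, $\varepsilon=1$ and $\delta=10^{-3}$, there are counterexamples with 14 messages.
- Level 3 cannot provide the score of Theorem 1 at any constant factor (Theorem 4).

## 2 Related work

Three lines of research bear on the question: private testing, universal optimality, and the tools behind our proofs.

Canonne et al. (2019) show that a noisy clamped likelihood ratio has optimal sample complexity, up to constants, for two hypotheses on i.i.d. data. Chen et al. (2026) give GDP tests with the asymptotic efficiency of the non-private test. Exactly optimal tests are known for Bernoulli data (Awan & Slavković, 2018; Awan & Vadhan, 2023). Kairouz et al. (2016) and Ghazi et al. (2026) optimize a given objective in the local model. Theorem 1 is not asymptotic, allows arbitrary dependence between records, and covers all error rates with one release.

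Ghosh et al. (2009) prove that one mechanism for a counting query is optimal for all Bayesian users. Brenner & Nissim (2010) show that this fails for sums and histograms, and suggest looking for an approximate notion. For a binary health status, we study the notion that keeps optimality exact and relaxes the budget.

GDP is due to Dong et al. (2022). Our construction uses data-dependent noise, following smooth sensitivity (Nissim et al., 2007; Bun & Steinke, 2019) and the private estimation of scale (Dwork & Lei, 2009). The scale is drawn by a form of the exponential mechanism (McSherry & Talwar, 2007). Our impossibility proof adapts two ideas from lower bounds for thresholds: the random prefixes of Bun et al. (2015) and the Ramsey argument of Alon et al. (2019). Its second part uses interlacing sets, as in Kalton (2007).

## 3 Method

This section sets up the model and states the main result. Symbols are listed in Appendix A.1.

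### 3.1 Statistical model

Let $\mathcal X$ be a finite set of datasets with a symmetric adjacency relation. In contact tracing, $\mathcal X=\Sigma^n$ consists of $n$ messages from a finite set $\Sigma\subset[0,1]$, and adjacent datasets differ in one message. The dataset has distribution $Q$ if the user is infectious and $P$ otherwise. Both distributions are public and arbitrary.

### 3.2 Scores and tests

A *test* is a function $\phi:\mathcal X\to[0,1]$, the probability of flagging the user. Its false and true positive rates are the expectations $P\phi$ and $Q\phi$. A test is *based on* a mechanism $M$ if it is obtained by post-processing the output of $M$. Put

$$\mathrm{ROC}_M(\alpha)=\max\{Q\phi:\ \phi\text{ based on }M,\ P\phi\le\alpha\}.$$

This curve is attained by thresholding the likelihood ratio of the output, with random tie-breaking. A *score* is a real-valued mechanism. We say that $S$ *dominates* $M$ if $\mathrm{ROC}_S\ge\mathrm{ROC}_M$ on $[0,1]$. Then $S$ permits at least the AUC of $M$, and finds at least as many carriers at every prevalence and expected number of tests.

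### 3.3 Differential privacy

Write $\Phi$ for the standard normal distribution function. A mechanism is $\mu$-GDP if, for all adjacent $x,x'$ and all events $E$,

$$\Pr(M(x)\in E)\le\Phi\big(\Phi^{-1}(\Pr(M(x')\in E))+\mu\big).\tag{1}$$

It is $(\varepsilon,\delta)$-DP if the same holds with right side $e^\varepsilon\Pr(M(x')\in E)+\delta$. Both right sides are concave and continuous in the probability. Both notions are therefore preserved by mixtures and randomized post-processing. A test is private if its binary decision is.

**One threshold.** A *level 3 score* with budget $\mu$ is $f(x)+\mathcal N(0,1)$, where $f$ has sensitivity at most $\mu$. It is $\mu$-GDP. Up to rescaling and clipping, DNA has this form. By (1), a test with values in $(0,1)$ is $\mu$-GDP exactly when $f=\Phi^{-1}(\phi)$ has sensitivity at most $\mu$ (cf. Awan & Vadhan, 2023). Every such test is thus a level 3 score thresholded at zero.

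**All thresholds.** The best $f$ depends on the threshold. Nevertheless, one release can replace all of them.

**Theorem 1.** *There is an absolute constant $K$ such that, for all $\mathcal X,P,Q$ and $\mu>0$, some $K\mu$-GDP score dominates every $\mu$-GDP mechanism.*

*Proof sketch:* By the minimax theorem, it suffices to match each weighted average of the optimal payoffs at finitely many thresholds. Theorem 2 does this with a constant that does not depend on the number of thresholds. A weak limit then covers the whole curve. The full proof is in Appendix A.4. ∎

The constant cannot be taken equal to 1 (Appendix A.6).

## 4 Merging private tests

Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ of positive length, one for each test. For $h\in\mathbb R^k$, let $p(u)=\Phi(h_i)$ on $I_i$. We want a random cut point $M$ that accepts the tests to its left and rejects those to its right. It should accept the same total length as $p$ on average, and place that length at least as far to the left.

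**Theorem 2.** *There is an absolute constant $K$ such that, for every partition, there are random variables $M_h\in[0,1]$, $h\in\mathbb R^k$, with two properties.*

*(a) For all $u\in[0,1]$, $\ \mathbb E(M_h-u)_+\le\int_u^1p$, with equality at $u=0$.*

*(b) For all $h,h'$, the laws of $M_h$ and $M_{h'}$ satisfy (1) with parameter $K\|h-h'\|_\infty$.*

The difficulty is the noise scale. It may be determined by a test with very large $|h_i|$, and a unit change in $h_i$ then changes its logarithm by about $|h_i|$. A smooth sensitivity argument would need this change to be bounded. Algorithm 1 instead draws a larger, random scale. It makes room for the extra noise by borrowing acceptance probability, which it repays exactly on average.

**Algorithm 1** (merging; the formulas are in Appendix A.3).

1. Draw a data-independent shift $G$. It splits $p$ into a mixture of sharper tests.
2. Draw two scales $\sigma_+,\sigma_-$ by Lemma 2, and put $\sigma=\sigma_++\sigma_-$.
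3. Modify the sharper tests by the loans (8) and their repayment (11). The result $q$ satisfies $\mathbb Eq=p$.
4. Compute the center $m=\int_0^1q$ and the cutoff $\Theta$ in (14).
5. Output a draw from the density (16), which has mean $m$ and scale $\sigma$.

*Proof sketch:* Given the first two steps, the output satisfies (a) with $q$ in place of $p$. Averaging gives (a). When $h$ moves at unit speed, the derivative of the joint log density of all draws is sub-Gaussian with an absolute constant. This gives (b). See Appendix A.3 for details. ∎

## 5 Impossibility results

Gaussian noise is commonly reported through a single pair $(\varepsilon,\delta)$. If that pair is taken as the definition of privacy, Theorem 1 has no analogue.

**Theorem 3.** *Fix $\varepsilon\ge0$, $\delta>0$ and $\varepsilon'<\infty$. Let $n$ be the least even integer with $\delta\sum_{i=0}^{n/2-1}e^{i\varepsilon}\ge\frac12$. In each of the following cases there are $P,Q$ for which no $(\varepsilon',\delta')$-DP mechanism dominates all $(\varepsilon,\delta)$-DP mechanisms:*

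*(a) any $\delta'<1/n$, with $\mathcal X=\Sigma^n$ for a suitable finite $\Sigma\subset[0,1]$;*

*(b) any $\delta'<1$, with $\mathcal X=\{0,1\}^N$ for a suitable $N$.*

*Proof sketch:* When $\delta>0$, a private test can be certain that all messages lie on one side of a threshold. A dominating score must then locate the messages to within their spread, however small it is. Ramsey's theorem shows that the accuracy of this estimate reveals a message. See Appendix A.5. ∎

For $\varepsilon=1$ and $\delta=10^{-3}$, we have $n=14$. The next result returns to GDP and shows that Theorem 1 requires going beyond level 3.

**Theorem 4.** *Let $r$ be uniform on $\{1/(2n),2/(2n),\dots,1\}$. Let all $n$ messages equal $r$, and let the user be infectious with probability $r$.*

*(a) A score that dominates all $\mu$-GDP mechanisms yields an estimate of $r$ with mean squared error at most $e^{-\mu^2n^2/8}$.*

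*(b) Every estimate from a level 3 score with budget $\mu'$ has mean squared error at least $\Phi(-\mu'/2)/(16n^2)$.*

For fixed $\mu,\mu'$ and large $n$, no level 3 score is therefore dominating, whatever network computes it. The proof is in Appendix A.6.

## 6 Discussion and conclusion

Under Gaussian privacy, an app can commit to one score before the threshold is known, at a constant factor in the budget. Under $(\varepsilon,\delta)$ accounting it cannot do so in general.

Two matters remain open. The first is practical use. We have not optimized $K$, the minimax step is not efficient in the number of contacts, and we treat one release with known $P$ and $Q$. The counterexamples of Theorem 3 need a very large alphabet in (a), or very many messages in (b), so they do not exclude good scores at ordinary sizes. The second is whether Theorem 1 extends to decisions that distinguish all four SEIR states.

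## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- J. Awan, A. Slavković. Differentially private uniformly most powerful tests for binomial data. NeurIPS, 2018.
- J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 2023.
- H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS, 2010.
- M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
- M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS, 2019.
- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
- Y.-W. Chen, R. Pasupathy, J. Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959, 2026.
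- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- E. Ghazi, J. Nasser, F. Calmon, I. Issa. Sort, partition, randomize: optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443, 2026.
- A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.
- P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.
- N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*, 2007.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- R. Romijnders, C. Louizos, Y. Asano, M. Welling. Protect your score: contact tracing with differential privacy guarantees. AAAI, 2024a.
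- R. Romijnders, C. Louizos, Y. Asano, M. Welling. DNA: differentially private neural augmentation for contact tracing. arXiv:2404.13381, 2024b.
- M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

## A Appendix

### A.1 Notation

- $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$. We write $X\asymp Y$ if this holds in both directions.
- In A.2 and A.3, $h$ moves along a line, parametrized by $\tau$, with $\ell_\infty$ speed at most one.
- A dot denotes $\partial_\tau$, with $u$ and the drawn values $G,L_+,L_-$ held fixed. All quantities are absolutely continuous in $\tau$. The derivative bounds hold almost everywhere and justify differentiation under integrals by Fubini's theorem.

### A.2 Background

We use the standard Gaussian tail estimate

$$\Phi'(\Phi^{-1}(\alpha))\asymp\alpha\sqrt{\log(1/\alpha)}\qquad(0<\alpha\le\tfrac12).\tag{2}$$

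**Lemma 1.** *Let $f_\tau$ be positive probability densities with $\mathbb E_\tau\exp((\dot f_\tau/f_\tau)^2/K_0)\le K_0$. Then $f_0$ and $f_\tau$ satisfy (1) with parameter $K_1|\tau|$, where $K_1$ depends only on $K_0$.*

*Proof.* Let $\alpha(\tau)\in(0,1)$ be the probability of an event $E$. Then $\dot\alpha/\alpha=\mathbb E[\dot f/f\mid E]$, so Jensen's inequality gives $|\dot\alpha|\le\alpha\sqrt{K_0\log(K_0/\alpha)}$. Apply this to the less likely of $E$ and its complement. By (2), $|\partial_\tau\Phi^{-1}(\alpha)|\le K_1$. ∎

Fix $J\ge1$. An *energy* is a function $a\ge1$ that is constant on each $I_i$, smooth in $\tau$, and satisfies $|\dot a|\lesssim J+\sqrt a$. For a fixed interval $D\subset[0,1]$, put $Z_c=\int_De^{-ca}$ and $V(c)=\log Z_c$. Then $-V'(c)\ge1$ is the mean of $a$ under the density $e^{-ca}/Z_c$, and $-\dot V(c)$ is the mean of $c\dot a$. By Jensen's inequality,

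$$|\dot V(c)|\lesssim J+\sqrt{|V'(c)|}\qquad(1\le c\le5).\tag{3}$$

So $V$ can be very sensitive to the data only where it is steep in $c$. For $j\in\{3,4\}$ define

$$U_j^{\uparrow}(v)=\int_{j-1}^{j}2(j-c)\,(v-V(c))_+\,dc,\qquad U_j^{\downarrow}(v)=\int_{j}^{j+1}2(c-j)\,(V(c)-v)_+\,dc.$$

**Lemma 2.**

*(i) Each of these functions $U$ is convex and 1-Lipschitz in $v$, and satisfies $|\dot U|\lesssim J+\sqrt U$ at fixed $v$. Moreover,*

$$\min(v,V(j))\le v-U_j^\uparrow(v)\le\min(v,V(j-1)).$$

*(ii) Let $U=U_4^\uparrow+U_4^\downarrow$. Draw $L$ with density proportional to $e^{-U}$, and put $\log\sigma=L-U_4^\uparrow(L)+U_4^\downarrow(L)$. Then $Z_5\le\sigma\le Z_3$ always, and $\mathbb Ee^{U(L)/2}\le2$. The $\tau$-derivatives of $\log\sigma$ and of the log density of $L$ are $\lesssim J+\sqrt{U(L)}$ in absolute value.*

*(iii) Let $F$ be $C^1$ on $[0,\infty)$ and constant on $[1,\infty)$, with $|F'|\le6$. For any $r=r(\tau)>0$,*

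$$\int_1^2|\partial_\tau F(Z_c/r)|\,dc\lesssim J+|\dot r|/r.$$

*Proof.* (i) The weights integrate to one. This gives convexity and the Lipschitz bound. It also shows that $v-U_j^\uparrow(v)$ is an average of $\min(v,V(c))$ over $[j-1,j]$, which gives the displayed inequality.

The set where $V(c)<v$ meets $[j-1,j]$ in an interval with endpoints $c_0$ and $j$, or not at all. Integration by parts gives $U_j^\uparrow(v)\ge\int_{c_0}^j(j-c)^2|V'|\,dc$. By (3) and Cauchy–Schwarz,

$$|\dot U_j^\uparrow|\le\int_{c_0}^j2(j-c)|\dot V|\,dc\lesssim J+\sqrt{U_j^\uparrow}.$$

The argument for $U_j^\downarrow$ is symmetric.

(ii) Put $v_0=V(4)$. If $L\ge v_0$, then $U_4^\downarrow(L)=0$ and (i) gives $V(4)\le\log\sigma\le V(3)$. If $L\le v_0$, symmetrically $V(5)\le\log\sigma\le V(4)$.

Since $U$ is convex and $U(v_0)=0$, we have $U((v+v_0)/2)\le U(v)/2$. Hence $\int e^{-U/2}\le2\int e^{-U}$, which is the moment bound. The derivative of the log density is $-\dot U(L)+\mathbb E\dot U(L)$. Both derivative bounds now follow from (i).

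(iii) Put $s_c=Z_c/r$, which decreases in $c$. The integrand is at most $6s_c\mathbf 1[s_c<1](|\dot V|+|\dot r|/r)$. Apply (3) and

$$\int_1^2\mathbf 1[s_c<1]\,s_c\sqrt{|V'|}\,dc\le\Big(\int_1^2\mathbf 1[s_c<1]\,|\partial_cs_c|\,dc\Big)^{1/2}\le1.\qquad∎$$

### A.3 Proof of Theorem 2

**Step 1: the shift.** Let $\theta(t)=(1+e^{-6t})^{-1}$ and $b=\theta(1-\theta)$. Then $\theta'=6b$, $|b'|\le6b$ and $b\asymp e^{-6|t|}$. Let $G$ have density $\frac14e^{-|g|/2}$. Since $e^{-|t-y|/2}$ is within a factor $e^{|t|/2}$ of $e^{-|y|/2}$,

$$\mathbb E\,b(y+G)\ \asymp\ \mathbb E\big[(1+|y+G|)e^{-|y+G|}\big]\ \asymp\ e^{-|y|/2}.\tag{4}$$

Thus $\Gamma(y)=\mathbb E\,\theta(y+G)$ satisfies $\Gamma'\asymp\min(\Gamma,1-\Gamma)\asymp e^{-|y|/2}$. Define

$$y(u)=\Gamma^{-1}(p(u)),\qquad t(u)=y(u)+G,\qquad J=\sqrt{1+|G|}.$$

From now on, $\theta$ and $b$ are evaluated at $t(u)$. We have $\mathbb E\theta=p$. Since $|\dot p|\le\Phi'(\Phi^{-1}(p))$, estimate (2) gives

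$$|\dot t|=|\dot y|\lesssim\sqrt{1+|y|}\le J+\sqrt{|t|}.\tag{5}$$

**Step 2: the scales.** Put $a_\pm=1+\log(e^{\mp t}+e^{\pm6t})$. These are at least $1+|t|$ and are 6-Lipschitz in $t$, so they are energies by (5). Checking $t\ge0$ and $t\le0$ separately gives

$$e^{-a_+}\le1-\theta,\qquad e^{-a_-}\le\theta,\qquad(1+|t|)\,b\lesssim e^{-5a_+}+e^{-5a_-}.\tag{6}$$

Given $G$, apply Lemma 2(ii) independently to $a_+$ and $a_-$, with $D=[0,1]$. Call the draws $L_\pm$, the scales $\sigma_\pm$, and the resulting values of $U(L)$ by $U_\pm$. Put $\sigma=\sigma_++\sigma_-$ and $\Xi=J+\sqrt{U_+}+\sqrt{U_-}$. Then

$$\sigma_\pm\le\int_0^1e^{-3a_\pm},\qquad\int_0^1(1+|t|)\,b\lesssim\sigma,\qquad|\dot\sigma_\pm|\lesssim\Xi\sigma_\pm,\qquad\mathbb E[\Xi\mid G]\lesssim J.\tag{7}$$

**Step 3: the loans.** Let $F(s)=1-(1-s)_+^3$, so that $\min(s,1)\le F(s)\le1$. Let $r_\pm=\sigma_\pm+\sigma/8$, and put $Z_c^+(u)=\int_u^1e^{-ca_+}$ and $Z_c^-(u)=\int_0^ue^{-ca_-}$. Define

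$$\ell_\pm(u)=\int_1^2e^{-ca_\pm(u)}\,F'\big(Z_c^\pm(u)/r_\pm\big)\,dc.\tag{8}$$

Then $0\le\ell_\pm\le3e^{-a_\pm}$, and

$$\int_u^1\ell_+=r_+\int_1^2F\big(Z_c^+(u)/r_+\big)\,dc\ \ge\ \min\big(r_+,Z_2^+(u)\big).\tag{9}$$

The mirror statement holds for $\int_0^u\ell_-$. With (7), the totals $\Lambda_\pm=\int_0^1\ell_\pm$ therefore lie in $[\sigma_\pm,r_\pm]$. Lemma 2(iii), applied to $F$ and to $F'$, gives

$$|\dot\Lambda_\pm|\lesssim\Xi\sigma,\qquad|\dot\ell_\pm|\lesssim e^{-|t|}\big(\Xi+\sqrt{|t|}\big).\tag{10}$$

Let $\rho(u)=\mathbb E[\ell_+(u)-\ell_-(u)]/\mathbb E\,b$, with expectations over $G,L_+,L_-$. By (4), $|\rho|\lesssim1$. Differentiating the numerator produces the terms $\dot\ell_\pm$, and $\ell_\pm$ times the derivative of the log density of $(L_+,L_-)$. By Lemma 2(ii), (7) and (10), the result is in absolute value

$$\lesssim\mathbb E\big[e^{-|t|}(J+\sqrt{|t|})\big]\lesssim e^{-|y|/2}\sqrt{1+|y|}.$$

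The last step uses (4) and $J\le\sqrt{1+|y|}+\sqrt{|t|}$. The denominator has logarithmic derivative at most $6|\dot y|$ in absolute value. Hence $|\dot\rho|\lesssim\sqrt{1+|y|}\le J+\sqrt{|t|}$.

Fix an absolute constant $\eta>0$ such that always $\eta(3+|\rho|)\le\frac12$, and set

$$q=\theta+\eta(\ell_+-\ell_--\rho b).\tag{11}$$

By the definition of $\rho$, we have $\mathbb Eq=p$. By (6),

$$q\ge\tfrac12\theta+\eta\ell_+,\qquad1-q\ge\tfrac12(1-\theta)+\eta\ell_-,\qquad\min(q,1-q)\ge\eta(\ell_++\ell_-).\tag{12}$$

The center is $m=\int_0^1q=\int_0^1(\theta-\eta\rho b)+\eta(\Lambda_+-\Lambda_-)$. By (5), (7), (10) and the bound on $\dot\rho$,

$$|\dot m|+|\dot\sigma|\lesssim\Xi\sigma.\tag{13}$$

**Step 4: the cutoff.** Let $A(u)=\int_0^u(1-q)$ and $B(u)=\int_u^1q$. Both are 1-Lipschitz, and $A(u)-B(u)=u-m$. By (12), $A(m)=B(m)\ge\eta\sigma/2$. Call the interval $|u-m|\le\eta\sigma/8$ the *core*. It lies in $(0,1)$, and $A,B\ge\eta\sigma/4$ on it.

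Put $\tilde a_\pm=1+\log(1+e^{\mp t})$. These are energies, by (5) and $|\partial_t\tilde a_\pm|\le\min(1,e^{\mp t})$. Let $Y_c^+(u)=\int_u^1e^{-c\tilde a_+}$ and $Y_c^-(u)=\int_0^ue^{-c\tilde a_-}$. We need two facts, and their mirror images for $Y^-$ and $A$.

First, $\min(\sigma,Y_2^+(u))\lesssim B(u)$ for all $u$. This follows from $e^{-2\tilde a_+}\lesssim\theta+e^{-2a_+}$, together with (9), (12) and $r_+\ge\sigma/8$.

Second, $Y_3^+\gtrsim\sigma$ on the core. To see this, keep $\rho$ and replace $\ell_\pm$ in (11) by

$$\ell_\pm^*=\sigma_\pm e^{-3a_\pm}\Big/\int_0^1e^{-3a_\pm}.$$

Mark the resulting objects with a star. By (7), $\ell^*_\pm\le e^{-3a_\pm}$, so (12) holds for $q^*$ and $B^*(m^*)\ge\eta\sigma/2$. Since $0\le\Lambda_\pm-\sigma_\pm\le\sigma/8$, we have $|m-m^*|\le\eta\sigma/8$. Hence $B^*\ge\eta\sigma/4$ on the core. Finally, $q^*\le\frac32\theta+e^{-3a_+}\lesssim e^{-3\tilde a_+}$, so $B^*\lesssim Y_3^+$.

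For $u\in(0,1)$, let $W_\pm(u)$ be the value $U_3^\uparrow(\log\sigma)$ formed from $V(c)=\log Y_c^\pm(u)$, and define

$$\Theta(u)=e^{-W_+(u)-W_-(u)}\in(0,1].\tag{14}$$

Lemma 2(i) gives $\min(\sigma,Y_3^\pm)\le\sigma e^{-W_\pm}\le\min(\sigma,Y_2^\pm)$, and it bounds $\dot W_\pm$. With the two facts and (13), we obtain

$$\sigma\Theta\lesssim\min(A,B),\qquad\Theta\gtrsim1\text{ on the core},\qquad|\partial_\tau\log\Theta|\lesssim\Xi+\sqrt{\log(1/\Theta)}.\tag{15}$$

**Step 5: the output.** Fix an absolute constant $0<\kappa\le\eta/32$ with $\kappa\sigma\Theta\le\min(A,B)$. Fix a smooth even probability density $\zeta$ supported in $[-\eta/16,\eta/16]$. With $s=(u-m)/\sigma$, put

$$\nu(u)=\frac{\kappa\,\Theta(u)}{\sigma(1+s^2)^2},\qquad\alpha_0=\int_0^1\nu\,du,\qquad\alpha_1=\int_0^1s\,\nu\,du.$$

Then $\alpha_0\le2\kappa\le\frac12$ and $|\alpha_1|\le\kappa$. Draw $M=M_h$ from the density

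$$\nu(u)+\frac{1-\alpha_0}{\sigma}\,\zeta\Big(s+\frac{\alpha_1}{1-\alpha_0}\Big),\qquad0<u<1.\tag{16}$$

The second term is supported in the core. The total mass is one and the mean is $m$.

**Proof of (a).** Condition on $G,L_+,L_-$, and let $u\ge m$. Since $B$ decreases and $\int_0^\infty s(1+s^2)^{-2}ds=\frac12$, the term $\nu$ contributes at most $B(u)/2$ to $\mathbb E(M-u)_+$. The second term contributes nothing if $u$ is outside the core, and at most $\eta\sigma/8\le B(u)/2$ otherwise. Thus $\mathbb E(M-u)_+\le B(u)$.

For $u\le m$, the mirror argument gives $\mathbb E(u-M)_+\le A(u)$. Adding $m-u$ gives $\mathbb E(M-u)_+\le B(u)$ again. Also $\mathbb EM=m=B(0)$. Now average, using $\mathbb Eq=p$.

**Proof of (b).** By (13), $|\dot s|\lesssim\Xi(1+|s|)$. With (15), this gives

$$|\dot\nu|/\nu\lesssim\Xi+\sqrt{\log(1/\Theta)}.$$

Since $\Theta\sqrt{\log(1/\Theta)}\le1$, it follows that $|\dot\alpha_0|+|\dot\alpha_1|\lesssim\Xi$. The derivative of the second term in (16) is therefore $\lesssim\Xi/\sigma$ in absolute value. It vanishes outside the core, and $\nu\gtrsim1/\sigma$ on the core. So the displayed bound also holds for the whole density (16). Moreover, (15) and (16) give $\mathbb E[1/\Theta(M)\mid G,L_+,L_-]\lesssim1$.

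Let $f_\tau$ be the joint density of $(G,L_+,L_-,M)$, which is positive on $\mathbb R^3\times(0,1)$. The law of $G$ does not depend on $\tau$. With Lemma 2(ii), we have shown

$$(\dot f/f)^2\lesssim1+|G|+U_++U_-+\log(1/\Theta(M))=:X.$$

Integrating over $M$, then $L_\pm$, then $G$ gives $\mathbb Ee^{X/4}\lesssim1$. Apply Lemma 1 along the segment from $h$ to $h'$, and discard $G,L_+,L_-$. ∎

### A.4 Proof of Theorem 1

For $s\in[0,1]$, let $c_s=(1-s)Q-sP$, viewed as a vector in $\mathbb R^{\mathcal X}$. It is pointwise nonincreasing in $s$. Let $\mathrm{OPT}(s)$ be the supremum of $\langle c_s,\phi\rangle$ over $\mu$-GDP tests. It is continuous in $s$. Mixing with a fair coin shows that tests with values in $(0,1)$ have the same supremum.

**A weighted average.** Fix $k$, the thresholds $s_i=i/k$, positive weights $w_1,\dots,w_k$ with sum one, and $\mu$-GDP tests $\phi_i$ with values in $(0,1)$. Apply Theorem 2 with $I_i=[u_{i-1},u_i]$ of length $w_i$ and $h_i(x)=\Phi^{-1}(\phi_i(x))$. Each $h_i$ has sensitivity at most $\mu$, so $M=M_{h(x)}$ is $K\mu$-GDP.

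Round $M$ without bias to an endpoint $u_N$ of its interval, and put $\psi_i(x)=\Pr(N\ge i)$. Then $w_i\psi_i=\int_{I_i}\Pr(M>u)\,du$. By Theorem 2(a), the sums $D_i=\sum_{j\ge i}w_j(\psi_j-\phi_j)$ satisfy $D_1=0$ and $D_i\le0$ at every dataset. Summation by parts gives

$$\sum_{i=1}^kw_i\langle c_{s_i},\psi_i-\phi_i\rangle=\sum_{i=2}^k\langle c_{s_i}-c_{s_{i-1}},D_i\rangle\ge0.$$

**Finitely many thresholds.** The $K\mu$-GDP mechanisms with outputs in $\{0,\dots,k\}$ form a compact convex set. Taking suprema over the $\phi_i$ gives

$$\max_N\sum_iw_i\big(\langle c_{s_i},\Pr(N\ge i)\rangle-\mathrm{OPT}(s_i)\big)\ge0.$$

By continuity, this holds for all probability vectors $w$. By the minimax theorem, one $N$ makes every bracket nonnegative. Put $S_k=N/k$.

**All thresholds.** Since $\mathcal X$ is finite, there is a subsequence along which $S_k(x)$ converges in law to some $S(x)$ for every $x$. Inequality (1) passes to the limit for continuous decision rules with values in $[0,1]$, and then to events by $L^1$ approximation. So $S$ is $K\mu$-GDP.

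We have $\Pr(S_k\ge s)=\Pr(N\ge\lceil ks\rceil)$. Hence $\langle c_s,\Pr(S\ge s)\rangle\ge\mathrm{OPT}(s)$ whenever $s>0$ is not an atom of any $S(x)$. Such $s$ are dense. By continuity, the best payoff of a test based on $S$ is at least $\mathrm{OPT}(s)$ for every $s$. Finally, ROC curves are concave, continuous and nondecreasing, so for any mechanism $M$,

$$\mathrm{ROC}_M(\alpha)=\inf_{\lambda\ge0}\Big(\lambda\alpha+\sup_{\phi\text{ based on }M}(Q\phi-\lambda P\phi)\Big).$$

Taking $s=\lambda/(1+\lambda)$ shows that $S$ dominates every $\mu$-GDP mechanism. ∎

### A.5 Proof of Theorem 3

We use the classical fact that squared error is a mixture of threshold losses (Schervish, 1989).

**Lemma 3.** *Let $x$ be random, and let the user be infectious with probability $r=r(x)$, where $0<\mathbb Er<1$. Let $P,Q$ be the resulting conditional laws of $x$. If $S$ dominates the tests $\phi_s$, $0\le s\le1$, then $\hat r=\mathbb E[r\mid S]$ satisfies*

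$$\mathbb E(\hat r-r)^2\le2\int_0^1\mathbb E\big[(r-s)_+-(r-s)\phi_s(x)\big]\,ds.$$

*Proof.* For any test, $\mathbb E[(r-s)\phi]=(1-s)\,\mathbb E[r]\,Q\phi-s\,\mathbb E[1-r]\,P\phi$. Among tests based on $S$, this is maximized by the rule $\hat r>s$. By domination, that rule does at least as well as $\phi_s$. Integrate over $s$, using $2\int_0^1[(r-s)_+-(r-s)\mathbf 1[\hat r>s]]\,ds=(\hat r-r)^2$. ∎

We prove both parts together. Suppose that a dominating $(\varepsilon',\delta')$-DP mechanism always exists. Let $\beta,H$ be large integers, chosen below. Let $\Sigma=\beta^{-H}\mathbb Z\cap[0,1)$, and let $\mathcal Z$ be the set of sorted tuples $z_1\le\dots\le z_n$ in $\Sigma$. Put $C_g(z)=\#\{i:z_i\ge g\}$. In case (a), call $z,z'$ *close* if they differ in at most one entry. In case (b), call them close if $|C_g(z)-C_g(z')|\le1$ for all $g\in\Sigma$.

**Step 1: datasets and tests.** In case (a), let $\mathcal X=\Sigma^n$ and $X_z=\{z\}$. The counts $C_g$ are defined on all of $\mathcal X$ and have sensitivity one.

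In case (b), let $\mathcal A$ be the set of nonzero matrices in $\mathbb F_2^{\Sigma\times[n]}$ with at most one 1 in each row. Let $\mathcal X=\{0,1\}^{\mathcal A}$ and $\mathcal L(x)=\sum_{a\in\mathcal A}x_aa$. This linear map is onto. Encode $z$ by the matrix $e(z)_{g,j}=\mathbf 1[C_g(z)\ge j]$, and put $X_z=\mathcal L^{-1}(e(z))$. These sets are disjoint.

If $z\ne z'$ are close, then $e(z)+e(z')\in\mathcal A$, so flipping one fixed bit maps $X_z$ onto $X_{z'}$. Let $C_g(x)$ be the number of ones in row $g$ of $\mathcal L(x)$. It has sensitivity one and equals $C_g(z)$ on $X_z$.

In both cases, running an $(\varepsilon',\delta')$-DP mechanism on a uniform element of $X_z$ is $(\varepsilon',\delta')$-DP with respect to closeness.

For $0\le j\le n/2$, put $\gamma_j=\min(\frac12,\delta\sum_{i=0}^{j-1}e^{i\varepsilon})$ and $\gamma_{n-j}=1-\gamma_j$. Then $\gamma_0=0$, $\gamma_n=1$, and

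$$0\le\gamma_{j+1}-\gamma_j\le(e^\varepsilon-1)\min(\gamma_j,1-\gamma_{j+1})+\delta.$$

Let $\phi_s(x)=\gamma_{C_g(x)}$, where $g$ is the least element of $\Sigma$ greater than $s$. Put $\phi_s=0$ if there is none. These tests are $(\varepsilon,\delta)$-DP. On $X_z$ they equal one for $s<z_1$ and zero for $s\ge z_n$.

**Step 2: an accurate estimator.** Draw $z$ from any distribution $\pi$, draw $x$ uniformly from $X_z$, and put $r=z_1$. Lemma 3 gives an estimator $\hat r(z)\in[0,1]$, private with respect to closeness, such that

$$\sum_z\pi(z)\big[\mathbb E(\hat r(z)-z_1)^2-(z_n-z_1)^2\big]\le0.$$

(If $\mathbb Er=0$, take $\hat r=0$.) As $\hat r$ ranges over private estimators, the vectors of brackets form a convex set. It must meet the open set where all coordinates are below $\beta^{-2H}$, since a separating hyperplane would give a $\pi$ violating the inequality. So one private estimator satisfies

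$$\mathbb E(\hat r(z)-z_1)^2\le(z_n-z_1)^2+\beta^{-2H}\qquad\text{for all }z.\tag{17}$$

**Step 3: the number of correct digits.** Let $\omega$ be uniform on $[0,1)$. For $T=\{t_1<\dots<t_n\}\subset[H]$, let $z_i=\beta^{-t_i}\lfloor\beta^{t_i}\omega\rfloor$. This tuple is sorted, because truncations increase with their length. Put $R_T=-\log_\beta|\hat r(z)-\omega|$.

By (17), $\mathbb E|\hat r-\omega|\le3\beta^{-t_1}$. Given $z$, the number $\omega$ is uniform on an interval of length $\beta^{-t_n}$ and is independent of $\hat r$. Therefore

$$\Pr(R_T\le t_1-1)\le3/\beta,\qquad\Pr(R_T>t_n+1)\le2/\beta.\tag{18}$$

If $T$ and $T'$ give close tuples for every $\omega$, then $R_T$ and $R_{T'}$ satisfy the $(\varepsilon',\delta')$ inequality, by averaging over $\omega$.

**Step 4: Ramsey's theorem.** Color each set $W=\{v_0<\dots<v_n\}\subset[H]$ by the vector

$$\big(\lfloor\beta\Pr(R_{W\setminus\{v_j\}}\le v_j)\rfloor\big)_{j=0}^n.$$

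There are at most $(\beta+1)^{n+1}$ colors. If $H$ is large in terms of $\beta$ and $n$, there are $4n+1$ integers whose $(n+1)$-subsets all have the same color. Name them

$$d_0<t_1<d_1<t_1'<d_2<\dots<t_n<d_{2n-1}<t_n'<d_{2n}.$$

Let $T''$ be any $n$ of these integers, none lying in $[d_{j-1},d_j]$. Comparing the colors of $T''\cup\{d_{j-1}\}$ and $T''\cup\{d_j\}$ gives

$$\Pr(d_{j-1}<R_{T''}\le d_j)\le1/\beta.\tag{19}$$

Let $T=\{t_i\}$, $E_i=(d_{2i-2},d_{2i-1}]$ and $E=\bigcup_iE_i$. By (18) and (19), $\Pr(R_T\in E)\ge1-(n+5)/\beta$.

In case (a), choose the most likely $E_i$ and replace $t_i$ by $t_i'$. This changes at most one entry of the tuple, so privacy and (19) give

$$\frac1n\Big(1-\frac{n+5}{\beta}\Big)\le\frac{e^{\varepsilon'}}{\beta}+\delta'.$$

In case (b), replace every $t_i$ by $t_i'$. The two sets interlace, so each count $C_g$ changes by at most one. Privacy and (19) give

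$$1-\frac{n+5}{\beta}\le\frac{ne^{\varepsilon'}}{\beta}+\delta'.$$

The relevant inequality is false once $\beta$ is large in terms of $n,\varepsilon',\delta'$. ∎

### A.6 Limits under Gaussian privacy

**Proof of Theorem 4.** (a) The tests $\phi_s(x)=\Phi(\mu(\#\{i:x_i>s\}-n/2))$ are $\mu$-GDP. On a constant dataset, they decide whether $r>s$ with error probability $\Phi(-\mu n/2)\le e^{-\mu^2n^2/8}$. Apply Lemma 3 and $2\int_0^1|r-s|\,ds\le1$.

(b) The values of $f$ on the $2n$ constant datasets lie in an interval of length $n\mu'$. Cut it into $n$ equal cells and pair the datasets within each cell. At most $n$ remain unpaired, so there are at least $n/2$ pairs.

In each pair, the risks differ by at least $1/(2n)$, and the minimum of the two output densities has integral at least $2\Phi(-\mu'/2)$. Since $(\hat r-r)^2+(\hat r-r')^2\ge(r-r')^2/2$, the two mean squared errors sum to at least $\Phi(-\mu'/2)/(4n^2)$. Sum over the pairs and divide by $2n$. ∎

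**Theorem 1 fails with $K=1$.** Take three mutually adjacent datasets, with $P=(3,2,1)/6$ and $Q=(1,2,3)/6$. A $\mu$-GDP test maximizes $Q\phi-P\phi=(\phi(3)-\phi(1))/3$ exactly when $\phi(1)=\Phi(-\mu/2)$ and $\phi(3)=\Phi(\mu/2)$. The value $\phi(2)$ can be anywhere between these. A dominating $\mu$-GDP mechanism $S$ would have to realize all of these tests.

By (1), the laws of $S(1),S(2),S(3)$ have the same null sets. A maximizing rule based on $S$ is determined almost everywhere, except on the set $E$ where the densities of $S(1)$ and $S(3)$ agree. On $E$ it is arbitrary. All maximizers have the same $\phi(1)$, so $E$ is null. Then they all have the same $\phi(2)$ as well, which is a contradiction. ∎
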